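# Transience and the Limits of Bayesian Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the uniform prior predictive density can be improved under Kullback–Leibler loss, when one observation is used to predict a second from the same location model on $\mathbb R^d$. The error density is assumed bounded, positive, spherically symmetric and unimodal, with a finite logarithmic moment. We determine exactly when a proper prior gives a minimax predictive density. With finite variance, the condition is $d\ge5$. With infinite variance, it is the convergence of an explicit integral, whatever the dimension. Thus no proper prior is minimax for the Cauchy or any other non-Gaussian isotropic stable model, in any dimension. Yet there is an infinitely divisible model with heavier tails in which a proper prior dominates the uniform prior already in $\mathbb R^1$. For isotropic stable models of index $\alpha<\min(2,d)$, we also find the largest improvement that can be maintained at infinity, $\kappa|\theta|^{-\alpha}$, with the sharp constant and an improper prior that attains it.

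## 1. Introduction

Once a procedure is known to be inadmissible, two questions remain: which procedures improve on it, and by how much? For the normal mean, the usual estimator is inadmissible when $d\ge3$ [15], and Brown [3] explained this threshold by the transience of Brownian motion. Improvement by a *proper* prior has a second threshold. Strawderman [17] found proper Bayes minimax estimators for $d\ge5$; for their absence in lower dimensions, see [3, 18].

Normal prediction under Kullback–Leibler (KL) loss has a parallel theory. Komaki [7] improved on the uniform prior for $d\ge3$, and Liang [9] did so with a proper prior for $d\ge5$. George, Liang and Xu [5] derived both results from superharmonicity of the square root of the marginal, following [16, 4]. Recently, Li and Komaki [8] constructed dominating improper priors for Gamma and shifted exponential models, using a random walk with finite variance.

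Takanashi and McAlinn [19, 20] proposed to carry Brown's correspondence to Lévy processes without moments. Their main examples of inadmissibility are the Cauchy model with $d\ge2$ and stable models of index below one on the line. In [19, Section 5.2], they leave open the construction of a Bayes predictive density that dominates the uniform prior one.

We determine how far this program can go for spherically symmetric unimodal errors. With a proper prior it cannot be carried out for any non-Gaussian stable law, however large the dimension. The obstruction is not monotone in the weight of the tail. For tails of order $\exp\{-(\log r)^\beta\}$ with $0<\beta<1$, it disappears exactly when $\beta<1/2$, and then it disappears in every dimension. For transient stable laws, we construct a dominating improper prior and show that no procedure with bounded risk maintains a larger improvement at infinity.

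### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$, and $\omega$ for the area of the unit sphere. For a radial density $p$, $p(s)$ is its value at radius $s$. The letter $C$ denotes positive constants that depend only on the model and may change from line to line.

## 2. Main Results

### 2.1. Risk difference and minimaxity

Let $X=\theta+\varepsilon_1$ and $Y=\theta+\varepsilon_2$, where $\varepsilon_1,\varepsilon_2$ are independent copies of $\varepsilon\sim p$. Throughout, we assume:

**(A)** The density $p$ is a bounded, strictly positive, nonincreasing function of $|x|$, and $\mathbb E\log(1+|\varepsilon|)<\infty$.

Both $D=\varepsilon_2-\varepsilon_1$ and $S=\varepsilon_1+\varepsilon_2$ have density $q=p*p$. This density also satisfies (A), as one sees by writing $p$ as a mixture of uniform densities on balls. Both $p$ and $q$ have finite entropy.

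The risk of a predictive density is $R_{\mathsf{KL}}(\theta,\hat p)=\mathbb E_\theta\log\{p(Y-\theta)/\hat p(Y|X)\}$. A prior is a nonzero measure $\pi$ whose marginal $M^\pi=p*\pi$ is everywhere finite, and it is proper if its mass is finite. Its Bayes predictive density [1] is
$$
\hat p^\pi(y|x)=\frac1{M^\pi(x)}\int p(x-\theta)p(y-\theta)\,\pi(d\theta).
$$
The uniform prior gives $\hat p^{\pi_U}(y|x)=q(y-x)$, which has constant finite risk. The improvement of $\hat p$ is
$$
g(\theta)=R_{\mathsf{KL}}(\theta,\hat p^{\pi_U})-R_{\mathsf{KL}}(\theta,\hat p)=\mathbb E_\theta\log L(X,Y),\qquad L(x,y)=\frac{\hat p(y|x)}{q(y-x)}.
$$
The rule $\hat p^{\pi_U}$ is minimax (compare [10]; a proof under (A) is in Section 4). Hence $\hat p$ is minimax if and only if $g\ge0$.

### 2.2. Equivalence between proper Bayes minimaxity and an integral test

Define
$$
\Psi(r)=\mathbb E\log\Big(1+\frac{|\varepsilon|^2}{r^2}\Big),\qquad I(p)=\int\frac{p(x)}{\Psi(|x|)}\,dx .
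$$

**Theorem 2.1.** *Assume (A).*

1. *If $\mathbb E|\varepsilon|^2<\infty$, a proper Bayes minimax predictive density exists if and only if $d\ge5$.*
2. *If $\mathbb E|\varepsilon|^2=\infty$, then, for every $d\ge1$, one exists if and only if $I(p)<\infty$.*

*When one exists, the prior can be chosen smooth and radial, with $g(\theta)>0$ for all $\theta$.*

The nonexistence statements cover all proper priors, with no symmetry or smoothness requirement.

**Corollary 2.1.** *Assume (A) and $\mathbb E|\varepsilon|^\gamma<\infty$ for some $\gamma>0$. A proper Bayes minimax predictive density exists if and only if $d\ge5$ and $\mathbb E|\varepsilon|^2<\infty$. In particular, none exists for an isotropic stable law of index $\alpha<2$, in any dimension.*

**Corollary 2.2.** *Assume (A) and $\mathbb P(|\varepsilon|>r)\asymp\exp\{-(\log r)^\beta\}$ as $r\to\infty$, where $0<\beta<1$. A proper Bayes minimax predictive density exists if and only if $\beta<1/2$. For every such $\beta$ and every $d\ge1$, there is an infinitely divisible law of this kind.*

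The normal theory suggests a different answer. For $\alpha<\min(2,d)$, the function $(1+|x|^2)^{(\alpha-d)/2}$ is superharmonic for the stable process, and it is square integrable when $d>2\alpha$. By analogy with [5], one would expect proper minimax priors for the Cauchy model when $d\ge3$. Corollary 2.1 rules them out.

### 2.3. The largest improvement in stable models

**Theorem 2.2.** *Assume (A) and $p(x)\sim A|x|^{-d-\alpha}$ as $|x|\to\infty$, where $A>0$ and $0<\alpha<\min(2,d)$. For a unit vector $\mathbf e$, put*
$$
\kappa=2A\int_{\mathbb R^d}\log\cosh\Big(\frac{d-\alpha}2\log|y|\Big)\frac{dy}{|y-\mathbf e|^{d+\alpha}} .
$$

1. *Every predictive density with bounded risk satisfies $\liminf_{|\theta|\to\infty}|\theta|^\alpha g(\theta)\le\kappa$.*
2. *For all sufficiently large $a$, the prior $(a^2+|\theta|^2)^{(\alpha-d)/2}$ gives $g>0$ everywhere and attains equality in 1.*

*Proof.* See Appendix D. ∎

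## 3. Examples

Let $T(r)=\mathbb P(|\varepsilon|>r)$ and $\psi(r)=\mathbb E\min(1,|\varepsilon|^2/r^2)$, so that $T\le\psi\le C\Psi$. The functions $\Psi$ and $\psi$ decrease to zero, while $r^2\Psi(r)$ and $r^2\psi(r)$ increase to $\mathbb E|\varepsilon|^2$. Thus each changes by a bounded factor when $r$ is multiplied by a constant, and finite variance implies $I(p)<\infty$. Differentiation gives
$$
\psi(r)\le-r\Psi'(r)\le2\psi(r).\tag{1}
$$

**Lemma 3.1.** *If $I(p)<\infty$ and $\mathbb E|\varepsilon|^2=\infty$, then $\psi(r)/\Psi(r)\to0$ as $r\to\infty$.*

*Proof.* By the two monotonicity properties, $\min(1,|\varepsilon|^2/r^2)/\Psi(r)\le1/\Psi(|\varepsilon|)$. The left side tends to zero because $r^2\Psi(r)\to\infty$. Apply dominated convergence. ∎

**Example 1** (Stable and Student distributions). In the situation of Lemma 3.1, (1) gives $\log\Psi(r)=o(\log r)$. A finite moment of order $\gamma\in(0,2]$ would instead give $\Psi(r)=O(r^{-\gamma})$. Hence Theorem 2.1 implies Corollary 2.1.

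Isotropic stable laws are normal scale mixtures and satisfy (A). For $\alpha<2$, their densities obey $p(x)\sim A|x|^{-d-\alpha}$ [2]. For the multivariate Student law, the corollary gives a proper minimax prior exactly when $d\ge5$ and there are more than two degrees of freedom.

**Example 2** (Cauchy distribution in $\mathbb R^3$). With scale $c$, we have $\alpha=1$ and $A=c/\pi^2$. Integrate over spheres, put $|y|=e^t$, and integrate by parts:
$$
\kappa=\frac{4c}\pi\int_0^\infty\frac{\cosh t}{\sinh^2t}\log\cosh t\,dt=\frac{4c}\pi\int_0^\infty\frac{dt}{\cosh t}=2c .
$$
The optimal improvement at infinity is $2c/|\theta|$, attained by the prior $(a^2+|\theta|^2)^{-1}$ for large $a$.

**Example 3** (An extreme model). Fubini's theorem gives
$$
\psi(r)=\frac2{r^2}\int_0^rsT(s)\,ds,\qquad\Psi(r)=\int_0^\infty\frac{2sT(s)}{r^2+s^2}\,ds,\qquad I(p)=\int_0^\infty\frac{-\Psi'(r)T(r)}{\Psi(r)^2}\,dr .
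$$
Suppose $T(e^t)\asymp e^{-t^\beta}$ with $0<\beta<1$. Then $\psi(e^t)\asymp e^{-t^\beta}$ and $\Psi(e^t)\asymp t^{1-\beta}e^{-t^\beta}$. By (1), $I(p)$ is finite exactly when $\int^\infty t^{2\beta-2}dt$ is, that is, when $\beta<1/2$.

For an infinitely divisible example, add to a standard normal vector a Poisson(1) number of independent jumps $\xi_i$ with density proportional to
$$
s^{-d}(\log s)^{\beta-1}\exp\{-(\log s)^\beta\},\qquad s=e+|x|.
$$
The resulting density is bounded, positive and radially nonincreasing. Its tail is comparable to that of $\xi_1$, which has the required order. The lower bound comes from the event of exactly one jump. The upper bound follows from a union bound and $\mathbb P(|\xi_1|>r/k)\le Ck\,\mathbb P(|\xi_1|>r)$ for $k\ge1$. Thus Theorem 2.1 implies Corollary 2.2.

## 4. Variational inequalities of Kullback–Leibler

We prove Theorem 2.1 in three stages:

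1. Average the improvement against a test prior, which bounds how far a minimax rule can be from $\hat p^{\pi_U}$.
2. Deduce two lower bounds on the marginal of a minimax prior.
3. Construct a dominating proper prior whenever neither bound forbids one.

For $a\ge1$, put $r(x)=(a^2+|x|^2)^{1/2}$. Call $f$ *tame* if $f(x)=F(\log r(x))$ with $|F'|,|F''|,|F'''|\le K$. In every application $K$ depends only on $d$. Appendix A collects the elementary estimates for such functions.

Let $\rho=e^f$ be a probability density with $f$ tame, and let $\mathbb U$ be the measure $p(x-\theta)p(y-\theta)\,d\theta\,dx\,dy$. Define two probability measures
$$
d\mathbb P_\rho=\rho(\theta)\,d\mathbb U,\qquad d\mathbb Q_\rho=\rho(x)L(x,y)\,d\mathbb U,
$$
and write $\mathbb E_\rho$ for integration under the first. With $\delta(z)=f(\theta+z)-f(\theta)$, put
$$
\mathcal Kf(\theta)=\mathbb E_\theta\log\frac{\rho(\theta)+\rho(\theta+S)}{2\sqrt{\rho(X)\rho(Y)}}
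=\mathbb E\Big[\log\cosh\frac{\delta(S)}2+\frac{\delta(S)-\delta(\varepsilon_1)-\delta(\varepsilon_2)}2\Big].\tag{2}
$$

**Lemma 4.1.** *If $\int g\rho>-\infty$, then*
$$
\int g\rho+\mathsf{KL}(\mathbb P_\rho\,|\,\mathbb Q_\rho)=\mathbb E_\rho[f(\theta)-f(X)].\tag{3}
$$
*If, in addition, $\hat p=\hat p^\pi$ and $w=\log(M^\pi/\rho)$, then*
$$
\int g\rho+\mathbb E_\rho\log\cosh\frac{w(Y)-w(X)}2\ \le\ \int\rho\,\mathcal Kf\ \le\ \mathbb E_\rho[f(\theta)-f(X)].\tag{4}
$$

*Proof.* We have
$$
(\log L)_+\le\frac{\hat p(Y|X)}{p(\varepsilon_2)}+|\log p(\varepsilon_2)|+|\log q(D)|,
$$
so $\log L$ is $\mathbb P_\rho$-integrable. The increments of $f$ are integrable by Lemma A.1. Equation (3) is now the definition of relative entropy.

The measure $\mathbb U$ is invariant under $x\leftrightarrow y$ and under the reflection $\theta\mapsto x+y-\theta$. Hence
$$
\bar P=\tfrac12\{\rho(\theta)+\rho(x+y-\theta)\},\qquad\bar Q=\tfrac12\{\rho(x)L(x,y)+\rho(y)L(y,x)\}
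$$
are probability densities with respect to $\mathbb U$. Both are invariant under the reflection, so $\mathbb E_\rho[\bar Q/\bar P]=1$ and $\mathbb E_\rho\log(\bar Q/\bar P)\le0$.

A Bayes rule satisfies $M^\pi(x)L(x,y)=M^\pi(y)L(y,x)$. Therefore
$$
\bar Q=\sqrt{\rho(x)\rho(y)L(x,y)L(y,x)}\,\cosh\frac{w(y)-w(x)}2,
$$
which gives the first inequality in (4). The second follows from $\mathbb E_\rho\log\{\bar P/\rho(\theta)\}\le0$. ∎

For $R\ge1$, let $\rho_R$ be the probability density proportional to $(R^2+|x|^2)^{-d}$. It is at least $C^{-1}R^{-d}$ on $B_{10R}$. Lemma A.1(iii), with $a=R$, gives
$$
\mathbb E_{\rho_R}[\log\rho_R(\theta)-\log\rho_R(X)]\le C\Psi(R).\tag{5}
$$
By (3) and (5), every rule has $\inf g\le C\Psi(R)\to0$. This proves that $\hat p^{\pi_U}$ is minimax.

The first lower bound has a simple source. After a distant observation, a Bayes rule still predicts near the center of its prior, unless the prior has enough distant mass to explain that observation.

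**Theorem 4.2.** *If $\hat p^\pi$ is minimax and $H_R=\{3R<|x|\le4R\}$, then, for all large $R$,*
$$
\int_{H_R}M^\pi\ \ge\ \frac{\pi(B_R)\,R^d\,p(5R)}{C\,\Psi(R)} .
$$

*Proof.* Take $\rho=\rho_R$ and $E=\{X\in H_R,\ |Y|\le2R\}$. Then $\mathbb P_\rho(E)\le\mathbb P(|D|>R)\le C\Psi(R)$. Relative entropy dominates squared Hellinger distance, so (3) and (5) give
$$
\mathbb Q_\rho(E)\le2\mathbb P_\rho(E)+2\,\mathsf{KL}(\mathbb P_\rho\,|\,\mathbb Q_\rho)\le C\Psi(R).
$$
Suppose $T(R)\le1/2$ and $x\in H_R$. Keeping only $\theta\in B_R$ in the formula for $\hat p^\pi$ gives
$$
\hat p^\pi(B_{2R}|x)\ge\frac{\pi(B_R)p(5R)}{2M^\pi(x)}.
$$
Hence $R^{-d}\pi(B_R)p(5R)\int_{H_R}1/M^\pi\le C\Psi(R)$. The Cauchy–Schwarz inequality $\int_{H_R}M^\pi\int_{H_R}1/M^\pi\ge C^{-1}R^{2d}$ completes the proof. ∎

**Theorem 4.3.** *If $\mathbb E|\varepsilon|^2<\infty$, $\pi$ is proper and $\hat p^\pi$ is minimax, then*
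$$
\inf_{R\ge1}R^{d(d-4)/4}\int_{|x|>R}M^\pi>0 .
$$

*Proof.* See Appendix B. ∎

**Theorem 4.4.** *Suppose $I(p)<\infty$, and either $\mathbb E|\varepsilon|^2=\infty$ or $d\ge5$. Then some smooth radial proper prior gives $g>0$ everywhere.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.1.* Let $\pi$ be proper and $\hat p^\pi$ minimax. The annuli $H_{2^k}$ are disjoint, and
$$
\int_{5R<|x|\le10R}\frac{p(x)}{\Psi(|x|)}\,dx\le\frac{CR^dp(5R)}{\Psi(R)} .
$$
Summing Theorem 4.2 over large $R=2^k$ shows that $I(p)<\infty$. If the variance is finite, Theorem 4.3 forces $d\ge5$, since $\int_{|x|>R}M^\pi\to0$. Theorem 4.4 gives both converses. ∎

## 5. Discussion

### 5.1. Relation to the Dirichlet form

Theorem 2.1 of [19], restated in [20], equates the Bayes risk difference with the Dirichlet energy $\mathcal E(\sqrt{M^\pi},\sqrt{M^\pi})$. We have not used this identity, and it does not hold as stated. For $p=N(0,I)$ and $\pi=N(0,vI)$, its two sides are
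$$
\frac d2\log\frac{2v+2}{2v+1}\qquad\text{and}\qquad\frac d{4(v+1)} .
$$
Lemma 4.1 keeps the idea of [19] of treating a Bayes predictive density as a reversible kernel, and uses inequalities instead. Theorem 2.2 confirms the conclusion of [19] that $\hat p^{\pi_U}$ is inadmissible in the transient stable models.

The Dirichlet form does not give the correct constant at infinity either. In Example 2 it is $\mathcal E(h,h)=2c\langle h,(-\Delta)^{1/2}h\rangle$. The best constant in the Hardy inequality $\mathcal E(h,h)\ge\kappa_0\int h^2/|x|$ is $\kappa_0=4c/\pi$ [6]. The attainable improvement has the larger constant $2c$.

### 5.2. Scope

The proofs use spherical unimodality and the exchangeability of $X$ and $Y$. They do not cover independent Cauchy coordinates, several observations, or unequal scales. We do not claim that the improper prior in Theorem 2.2 is admissible.

# Supplementary Material

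## Appendix A. Preliminaries

Three devices below are classical. Testing with truncated priors is Blyth's method, as used in [13]. Flattening a shrinkage rule over a large ball, so that an expansion holds uniformly, comes from [15, 12]. Redrawing the parameter from the formal posterior gives a step of Eaton's chain [14].

**Lemma A.1.** *Let $f$ be tame, fix $\theta$, and write $r=r(\theta)$ and $\delta(z)=f(\theta+z)-f(\theta)$. The following hold uniformly in $a$ and $\theta$.*

*(i) $|\nabla^jf(\theta+z)|\le Cr^{-j}$ for $j=1,2,3$ and $|z|\le r/2$.*

*(ii) $|\delta(z)|\le C\log(1+|z|/r)+C\iota(z)$, where $\iota(z)=\log_+\{r/(4r(\theta+z))\}$. If $Z$ has a radially nonincreasing density, then $\mathbb E\iota(Z)\le C\,\mathbb P(|Z|>r/4)$.*

*(iii) If $F'\le0$, then $\delta(z)\ge-K\log(1+|z|/r)$ and $\delta(z)+\delta(-z)\ge-C\log(1+|z|^2/r^2)$.*

*Proof.* The function $r(\cdot)$ is 1-Lipschitz, and $|\nabla^j\log r(x)|\le Cr(x)^{-j}$. This gives (i).

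The first bound in (ii) follows from (i) when $|z|\le r/2$. Otherwise it follows from $|\delta(z)|\le K|\log\{r(\theta+z)/r\}|$. If $\iota(z)>0$, then $|z|>r/2$. So, with $p_Z$ the density of $Z$,
$$
\mathbb E\iota(Z)\le p_Z(r/2)\int\log_+\frac r{4|x|}\,dx=Cr^dp_Z(r/2)\le C\,\mathbb P(r/4<|Z|\le r/2).
$$
The first bound in (iii) follows from $r(\theta+z)\le r+|z|$. It implies the second when $|z|>r/2$, and (i) does so when $|z|\le r/2$. ∎

## Appendix B. Proof of Theorem 4.3

Put $u=\log M^\pi$, which is locally bounded.

**Step 1: oscillation of $u$.** Apply (4) and (5) with $\rho_R$. Since $\Psi(R)\le CR^{-2}$, Jensen's inequality gives $\mathbb E_{\rho_R}|w(Y)-w(X)|\le C/R$. As $|\nabla\log\rho_R|\le C/R$, the same bound holds with $u$ in place of $w$.

The density of $(X,D)$ is at least $C^{-1}R^{-d}$ on $B_{4R}\times B_2$. Thus
$$
\int_{B_2}\int_{B_{4R}}|u(x+z)-u(x)|\,dx\,dz\le CR^{d-1}.
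$$
For fixed $|z|\le1$, insert the point $x+z'$ and average over $z'\in B_1$. This gives $\int_{B_{3R}}|u(x+z)-u(x)|\,dx\le CR^{d-1}$.

Any $z\in B_{2R}$ is a sum of $\lceil2R\rceil$ equal steps of length at most one. Hence $\int_{B_R}|u(x+z)-u(x)|\,dx\le CR^d$ for such $z$. Integrating in $z$, we obtain
$$
\inf_{b\in\mathbb R}\int_{B_R}|u-b|\le CR^d,\qquad R\ge1.\tag{6}
$$
A tame function with $a=1$ also satisfies (6), by direct integration.

**Step 2: the test prior.** Fix $n\ge1$ and $a=1$, and take
$$
\rho=e^f=r^{2-d}(1+e^{-2n}r^2)^{-2}.
$$
It is integrable, and $f$ is tame uniformly in $n$. Inequality (4) is homogeneous in $\rho$, so we leave $\rho$ and $\mathbb E_\rho$ unnormalized. All constants below are independent of $n$.

Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$
\chi_k(x)=\zeta(\log|x|-k)-\zeta(\log|x|-k-1),\qquad V_k(x)=\frac{\chi_k(x)\,x}{|x|^d},\qquad\mu_k(x)=\frac{\zeta'(\log|x|-k)}{\omega|x|^d}.
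$$
Then $\mu_k$ is a probability density, $\int\chi_k|x|^{-d}=\omega$, and $\operatorname{div}V_k=\omega(\mu_k-\mu_{k+1})$. Put $u_k=\int u\mu_k$.

Sums below run over $1\le k\le n$. We have $\sum\chi_k\le1$, with equality for $e^2\le|x|\le e^{n+1}$. On the support of $\chi_k$,
$$
f=(2-d)\log|x|+O(\tau_k),\qquad|x|^2|\nabla f|^2=(d-2)^2+O(\tau_k),\tag{7}
$$
where $\tau_k=e^{-2k}+e^{2(k-n)}$ and $\sum\tau_k\le C$.

Let $N=|\varepsilon_1|+|\varepsilon_2|$. By symmetry, there is a positive, bounded, nondecreasing function $s$ such that
$$
\mathbb E[DD^\top;N\le R]=\mathbb E[SS^\top;N\le R]=s(R)I,\qquad\mathbb E[\varepsilon_1\varepsilon_2^\top;N\le R]=0.
$$
Put $s_k=s(c_0e^k)$, where the small constant $c_0\le1/2$ is fixed in Step 4. Errors will be controlled by
$$
\eta(R)=\mathbb E\big[\min(1,N/R)^3+\log_+(N/R)\big].
$$
This function decreases, and $\int_0^\infty R\,\eta(R)\,dR=\frac74\mathbb EN^2<\infty$. Hence $\eta_k=e^{2k}\eta(e^k)$ is summable, and $\int\rho\,\eta(r)\le C$.

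**Step 3: the upper side of (4).** In (2), use Taylor's formula and $\log\cosh y\le y^2/2$ on $\{N\le r/2\}$. Use Lemma A.1(ii) on the complement. The mixed term $\varepsilon_1^\top\nabla^2f\,\varepsilon_2$ has mean zero on $\{N\le r/2\}$, so
$$
\mathcal Kf\le\tfrac18s(r/2)|\nabla f|^2+C\eta(r).
$$
On the support of $\chi_k$ we have $|s(r/2)-s_k|\le C\eta_k$. The region where $\sum\chi_k\ne1$ contributes $O(1)$ to $\int\rho|\nabla f|^2$. By (7),
$$
\int\rho\,\mathcal Kf\le\frac{\omega(d-2)^2}8\sum s_k+C.\tag{8}
$$

**Step 4: the lower side of (4).** The convex conjugate of $\log\cosh$ is $\sum_{j\ge1}t^{2j}/\{2j(2j-1)\}$ for $|t|\le1$. Therefore
$$
\log\cosh y\ge ty-\tfrac12t^2-t^4,\qquad|t|\le1.\tag{9}
$$
Choose
$$
t=-\frac1{\rho(\theta)}\sum\langle D,V_k(\theta)\rangle\,1\{N\le c_0e^k\}.
$$
Then $|t|\le C\min(c_0,N/r(\theta))$ with $C$ independent of $c_0$. Fix $c_0$ so that $|t|\le1$. We obtain $\mathbb E_\rho t^4\le C\int\rho\,\eta(r)\le C$, and
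$$
\mathbb E_\rho t^2=\sum_{j,k}s_{\min(j,k)}\int\frac{\chi_j\chi_k|x|^{2-2d}}\rho\le\omega\sum s_k+C.\tag{10}
$$
For any constants $b_k$, translation of the variable of integration gives
$$
\mathbb E_\rho[t\{w(Y)-w(X)\}]=-\sum\int(w(x)-b_k)\,\mathbb E\big[\langle D,V_k(x-\varepsilon_2)-V_k(x-\varepsilon_1)\rangle;N\le c_0e^k\big]dx .
$$
The inner expectation vanishes for $|x|>e^{k+3}$. Since $|\nabla^2V_k|\le Ce^{-k(d+1)}$, it equals $-s_k\operatorname{div}V_k+O(e^{-kd}\eta_k)$.

By (6), choose $b_k$ with $\int_{|x|\le e^{k+3}}|w-b_k|\le Ce^{kd}$. By (7), $\int f(\mu_k-\mu_{k+1})=d-2+O(\tau_k)$. Hence
$$
\mathbb E_\rho[t\{w(Y)-w(X)\}]=\omega\sum s_k\{u_k-u_{k+1}-(d-2)\}+O(1).\tag{11}
$$

**Step 5: conclusion.** Insert (8)–(11) in (4), and use $(d-2)+1+(d-2)^2/4=d^2/4$. For every $n$,
$$
\sum_{k=1}^ns_k\big(u_k-u_{k+1}-d^2/4\big)\le C.
$$
Since $1/s_k$ is positive and nonincreasing, summation by parts gives $u_{n+1}\ge u_1-nd^2/4-C$. On the other hand, Jensen's inequality gives
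$$
e^{u_n}\le\int M^\pi\mu_n\le Ce^{-dn}\int_{|x|>e^n}M^\pi .
$$
These two bounds prove the theorem. ∎

## Appendix C. Proof of Theorem 4.4

### C.1. A formula for the improvement

Let $\pi=e^f$, with $f$ tame and $F'\le0$. Given $D$, let $(\varepsilon_1',\varepsilon_2')$ be a conditionally independent copy of $(\varepsilon_1,\varepsilon_2)$. Write $\mathbb E'$ for integration over this copy only. The vector
$$
W=\varepsilon_1-\varepsilon_1'=\varepsilon_2-\varepsilon_2'
$$
is symmetric given $D$. The conditional density of $\varepsilon_1'$ is $p(z)p(z+D)/q(D)$, so $L(X,Y)=\mathbb E'\pi(\theta+W)/M^\pi(X)$. Thus
$$
g(\theta)=G_1-G_2-G_3,\qquad G_1=\mathbb E\log\mathbb E'e^{\delta(W)},\quad G_2=\mathbb E\delta(\varepsilon),\quad G_3=\mathbb E\log\frac{M^\pi}\pi(\theta+\varepsilon).\tag{12}
$$
All three terms are finite, by the boundedness of $\pi$, Jensen's inequality and the logarithmic moment.

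### C.2. The prior

Fix $\lambda\in(0,1/2]$, sufficiently small in terms of $d$ for (15) below. Put
$$
b_a=\mathbb E\Big[\frac1{\Psi(|\varepsilon|)};|\varepsilon|>\frac a4\Big],\qquad
m(t)=\frac1{b_a}\mathbb E\Big[\frac{\operatorname{sech}\{\lambda(t-\log|\varepsilon|)\}}{\Psi(|\varepsilon|)};|\varepsilon|>\frac a4\Big],
$$
and define
$$
\pi(x)=r(x)^{-d}\,m(\log r(x)).
$$
Since $I(p)<\infty$, we have $b_a\to0$ as $a\to\infty$.

The first three derivatives of $\operatorname{sech}$ are bounded by constant multiples of $\operatorname{sech}$. Hence $f=\log\pi$ is tame uniformly in $a$, with $|F'+d|\le\lambda$ and $|F''|\le2\lambda^2$. Also $m\le1$ and $\int m\le4/\lambda$. Splitting the integral at $|x|=a$ therefore gives $\int\pi\le C$.

Let $r=r(x)$. Restricting the expectation defining $m$ to $r/4<|\varepsilon|\le r/2$ gives
$$
p(r/2)\le Cb_a\Psi(r)\pi(x).
$$
Errors with $|\varepsilon|>r/2$ contribute at most $p(r/2)\int\pi$ to $M^\pi(x)$. Consequently,
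$$
\log\frac{M^\pi(x)}{\pi(x)}\le\mathbb E\Big[\frac{\pi(x+\varepsilon)}{\pi(x)}-1;|\varepsilon|\le\frac r2\Big]+Cb_a\Psi(r).\tag{13}
$$
By symmetry and Lemma A.1(i), the right side is at most $C\psi(r)+Cb_a\Psi(r)$. In particular it is at most $C$. From now on, $r=r(\theta)\ge a$.

### C.3. Infinite variance

Apply (13) at $x=\theta+\varepsilon$, and split at $|\varepsilon|=r/2$. This gives
$$
G_3\le C\psi(r)+Cb_a\Psi(r).
$$

For $G_2$, the event $\{|\varepsilon|\le r/2\}$ contributes at most $C\psi(r)$, by symmetry. For $|z|>r/2$,
$$
\delta(z)\le-\tfrac14\log(1+|z|^2/r^2)+C+C\iota(z).
$$
When $|z|<2r$, this follows from Lemma A.1(ii). When $|z|\ge2r$, it follows from $r(\theta+z)\ge|z|/2$ and $F'\le-1/2$. Hence
$$
G_2\le-\tfrac14\Psi(r)+C\psi(r).
$$

For $G_1$, set $J=2$ if $|D|>r$ and $|\varepsilon_2|<|\varepsilon_1|$, and $J=1$ otherwise. The map $(\varepsilon_1,\varepsilon_2)\mapsto(-\varepsilon_2,-\varepsilon_1)$ preserves both $D$ and the joint law. So, given any $D$ with $|D|>r$, the two values of $J$ are equally likely.

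Restrict $\mathbb E'$ to copies with the same value of $J$, and apply Jensen's inequality:
$$
G_1\ge-(\log2)\,\mathbb P(|D|>r)+\mathbb E\,\delta(\varepsilon_J-\tilde\varepsilon_J).
$$
Here $\tilde\varepsilon_J$ is a conditionally independent copy of $\varepsilon_J$ given $(D,J)$, so the difference is symmetric. Use Lemma A.1(iii) and
$$
\log(1+|x-y|^2)\le2\log(1+|x|^2)+2\log(1+|y|^2).\tag{14}
$$
They bound the last expectation below by $-C\,\mathbb E\log(1+|\varepsilon_J|^2/r^2)$.

Now $|\varepsilon_J|\le|\varepsilon_1|$ always, and $|\varepsilon_J|>2r$ forces $|\varepsilon_2|>r$. By independence,
$$
\mathbb E\log(1+|\varepsilon_J|^2/r^2)\le4\psi(r)+T(r)\Psi(r)\le C\psi(r).
$$
Thus $G_1\ge-C\psi(r)$, and
$$
g(\theta)\ge\big(\tfrac14-Cb_a\big)\Psi(r)-C\psi(r).
$$
By Lemma 3.1, this is positive for every $\theta$ once $a$ is large.

### C.4. Finite variance and $d\ge5$

Let $\operatorname{Cov}\varepsilon=\sigma^2I$. All $o(\cdot)$ terms are uniform in $\theta$ as $a\to\infty$, and derivatives of $f$ are taken at $\theta$. Any fixed square integrable vector $Z$ satisfies
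$$
\mathbb E[|Z|^3;|Z|\le r/2]=o(r),\qquad\mathbb E[|Z|^2;|Z|>r/2]=o(1).
$$
Taylor's formula, Lemma A.1 and (13) therefore give
$$
G_2=\frac{\sigma^2}2\Delta f+o(r^{-2}),\qquad G_3\le\frac{\sigma^2}2\big(\Delta f+|\nabla f|^2\big)+o(r^{-2}).
$$
For $G_3$, we used that $\Delta f+|\nabla f|^2$ has gradient $O(r^{-3})$ within distance $r/2$ of $\theta$, and that (13) is bounded above elsewhere.

The symmetry used in C.3 gives $\mathbb E[\varepsilon_1|D]=-D/2$. Hence $\varepsilon_1-\mathbb E[\varepsilon_1|D]=S/2$, and
$$
\mathbb E\operatorname{Cov}(\varepsilon_1|D)=\tfrac12\sigma^2I,\qquad\operatorname{Cov}W=\sigma^2I.
$$
Put $\xi=\delta(W)$ if $|W|\le r/2$, and $\xi=-K|W|/r$ otherwise. Then $\xi\le\delta(W)$, $|\xi|\le C|W|/r$, and $\mathbb E\xi=\frac12\sigma^2\Delta f+o(r^{-2})$. With $\Phi(y)=e^y-1-y\ge0$,
$$
G_1\ge\mathbb E\xi+\mathbb E\log\{1+\mathbb E'\Phi(\xi-\mathbb E'\xi)\}.
$$
Take any sequence with $a\to\infty$ along which the bounded vectors $r\nabla f$ converge, say to $v$. Then $r\xi\to\langle v,W\rangle$ and, by dominated convergence, $r\mathbb E'\xi\to\mathbb E'\langle v,W\rangle$ almost surely. Two applications of Fatou's lemma give
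$$
\liminf r^2\,\mathbb E\log\{1+\mathbb E'\Phi(\xi-\mathbb E'\xi)\}\ge\tfrac12\mathbb E\operatorname{Var}(\langle v,\varepsilon_1\rangle|D)=\tfrac14\sigma^2|v|^2 .
$$
By compactness, $G_1\ge\frac12\sigma^2\Delta f+\frac14\sigma^2|\nabla f|^2-o(r^{-2})$. Hence
$$
g(\theta)\ge-\tfrac14\sigma^2\big(2\Delta f+|\nabla f|^2\big)-o(r^{-2}).
$$
With $y=|\theta|^2/r^2\in[0,1]$, we have, for $d\ge5$ and small $\lambda$,
$$
r^2\big(2\Delta f+|\nabla f|^2\big)=2F''y+2F'(d-2y)+F'^2y\le-d(d-4)+O(\lambda)\le-1.\tag{15}
$$
Thus $g>0$ everywhere for large $a$. ∎

## Appendix D. Proof of Theorem 2.2

### D.1. Scaling limits

Let $\nu(z)=A|z|^{-d-\alpha}$. Dominated convergence in
$$
q(x)=2\int_{|y|<|x-y|}p(y)p(x-y)\,dy
$$
gives $q\sim2\nu$. Hence $r^{d+\alpha}p(rz)\to\nu(z)$ and $r^{d+\alpha}q(rz)\to2\nu(z)$ as $r\to\infty$, and both are bounded by $C\nu(z)$.

Consider a sequence of tame functions and points $\theta$ such that $r=r(\theta)\to\infty$ and $\delta(rz)\to\phi(z)$ almost everywhere. By Lemma A.1, for $|z|\le1/2$,
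$$
|\delta(rz)|\le C|z|,\qquad|\delta(rz)+\delta(-rz)|\le C|z|^2.
$$
For $|z|>1/2$, we have $|\delta(rz)|\le C\log(2+|z|)+C\log_+(1/|z+\theta/r|)$, and these bounds are uniformly integrable against $\nu$. With principal values taken at the origin, it follows that
$$
r^\alpha\mathbb E\delta(\varepsilon)\to\mathrm{p.v.}\!\int\phi\,\nu,\qquad r^\alpha\mathcal Kf(\theta)\to2\int\log\cosh(\phi/2)\,\nu.\tag{16}
$$
In the second limit, the linear terms of (2) cancel because $q\sim2p$. The same bounds give $|r^\alpha\mathcal Kf|\le C$ everywhere.

### D.2. The bound

Take $a=1$ and $\rho=e^f=r^{\alpha-d}(1+e^{-2n}r^2)^{-1}$, which is integrable. The rule $\hat p^\rho$ maximizes $\int g\rho$. Applying (4) to it shows that
$$
\int g\rho\le\int\rho\,\mathcal Kf
$$
for every rule with bounded risk.

By (16), $r^\alpha\mathcal Kf(\theta)\to\kappa$ when $r\to\infty$ and $re^{-n}\to0$. The measure $\rho\,r^{-\alpha}d\theta$ has mass $\omega n+O(1)$. For each fixed $R$, it gives mass $O(1)$ to $\{r\le R\}\cup\{r\ge e^n/R\}$. Therefore
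$$
\int g\rho\le(\kappa+o(1))\,\omega n .
$$
Since $g$ is bounded below, this excludes $\liminf|\theta|^\alpha g(\theta)>\kappa$.

### D.3. Attainment

Let $\pi=r^{\alpha-d}$. Take any sequence $(a,\theta)$ with $a\ge1$ and $r\to\infty$, and pass to a subsequence on which $(a,\theta)/r\to(b,v)$. Then $b^2+|v|^2=1$ and
$$
e^{\phi(z)}=(b^2+|v+z|^2)^{(\alpha-d)/2}.
$$
We claim that
$$
\liminf r^\alpha g(\theta)\ge2\int\log\cosh(\phi/2)\,\nu.\tag{17}
$$
The right side is always positive, so (17) implies $g>0$ everywhere for large $a$. For fixed $a$ we have $b=0$, and the right side equals $\kappa$. It remains to prove (17), which we do through (12).

*The term $G_3$.* The function $(1+|x|^2)^{(\alpha-d)/2}$ is a positive multiple of the Riesz potential $|x|^{\alpha-d}*(1+|x|^2)^{-(d+\alpha)/2}$ [11]. Applying $(-\Delta)^{\alpha/2}$ to it therefore gives a positive function. By scaling, and by a limit when $b=0$,
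$$
\mathrm{p.v.}\!\int(e^\phi-1)\,\nu\le0.
$$
The argument of D.1 applies to $e^{\delta(rz)}-1$, because $e^{\delta(rz)}\le|z+\theta/r|^{\alpha-d}$ is uniformly integrable against $\nu$ on $\{|z|>1/2\}$. Thus $r(x)^\alpha\{M^\pi(x)/\pi(x)-1\}$ is bounded, and its positive part tends to zero as $r(x)\to\infty$, uniformly in $a$. Moreover,
$$
\mathbb E[r(\theta+\varepsilon)^{-\alpha};|\varepsilon|>r/2]\le p(r/2)\int_{B_r}|x|^{-\alpha}dx+r^{-\alpha}T(r/2)\le Cr^{-2\alpha}.
$$
Splitting at $|\varepsilon|=r/2$ gives $\limsup r^\alpha G_3\le0$.

*The term $G_1$, small $D$.* Fix $\tau>0$. By Jensen's inequality, Lemma A.1(iii) and (14), the event $\{|D|\le\tau r\}$ contributes at least
$$
-C\,\mathbb E\big[\log(1+|\varepsilon_1|^2/r^2);|D|\le\tau r\big]\ge-C\big\{r^{-2}\mathbb E[|\varepsilon|^2;|\varepsilon|\le2\tau r]+T(\tau r)\Psi(r)\big\}.
$$
This is at least $-C\tau^{2-\alpha}r^{-\alpha}-o(r^{-\alpha})$.

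*The term $G_1$, large $D$.* Let $\mu_D$ be the conditional density of $\varepsilon_1$, given $D$ and $|\varepsilon_1|\le|\varepsilon_2|$:
$$
\mu_D(y)=\frac{2p(y)p(y+D)}{q(D)}\,1\{|y|\le|y+D|\}.
$$
Then $\mu_D\le Cp$, and $\mu_D\to p$ pointwise as $|D|\to\infty$. Use the symmetry $X\leftrightarrow Y$ in the outer expectation of $G_1$, and the reflection $\theta\mapsto X+Y-\theta$ in the inner one. The contribution of $\{|D|>\tau r\}$ to $r^\alpha G_1$ becomes
$$
\int_{|z|>\tau}r^{d+\alpha}q(rz)\int\mu_{rz}(y)\log\Big\{\int\mu_{rz}(y')\,\frac{e^{\delta(y-y')}+e^{\delta(y+y'+rz)}}2\,dy'\Big\}\,dy\,dz .
$$
Dropping the second exponential and using Jensen's inequality bounds the logarithm below by $-C-C\log(1+|y|)$. Fatou's lemma therefore applies, and the lower limit of this expression is at least
$$
2\int_{|z|>\tau}\log\frac{1+e^\phi}2\,\nu .
$$

Let $\tau\downarrow0$, and subtract the limit of $r^\alpha G_2$ given by (16). Since $2\log\{(1+e^\phi)/2\}-\phi=2\log\cosh(\phi/2)$, this proves (17). ∎
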